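\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{booktabs,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathbb V\mathrm{ar}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exs}[thm]{Examples}
\numberwithin{equation}{section}

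\begin{document}

\begin{center}
{\LARGE\bf How much can dependency help in the multiplicative\\[1mm]
deconvolution of a survival function?}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stationary positive sequence is observed with i.i.d.\ multiplicative errors, and its
survival function is estimated in integrated squared loss. For errors of smoothness
$\gamma>1/2$, the spectral cut-off estimator keeps its i.i.d.\ rate
$n^{-2s/(2s+2\gamma-1)}$ under weak dependence. We determine how far this rate can be
improved when the dependence structure is known and as favourable as possible. We work on
Mellin-Sobolev ellipsoids of order $s\geq1$, with bounded mean and with median bounded
away from zero. The errors satisfy two moment conditions and a slightly strengthened
finite Fisher information condition. Among finitely dependent sequences, the supremum of
the attainable exponents is $2s/(2s+2)$. Among geometrically $\beta$-mixing sequences it
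is $2s/(2s+1)$, which no stationary sequence exceeds. If $\beta(m)=O(m^{-\alpha})$ with
$\alpha>1$, the best rate is exactly $((\log n)^{\alpha}/n)^{2s/(2s+1)}$. None of these
rates involves the smoothness of the errors, and they hold for log-normal errors too.
\end{abstract}

{\footnotesize\noindent
\emph{Keywords:} Survival analysis, Multiplicative measurement errors, Absolute
regularity, Finitely dependent processes, Functional dependence measure, Minimax theory\\
\emph{MSC 2020 subject classifications:} Primary 62G05; secondary 62C20, 62N02, 60G10.}

\section{Introduction}

Let $(X_j)_{j\in\IZ}$ be a strictly stationary sequence of positive random variables with
unknown survival function $S(x)=\IP(X_0>x)$. We observe
\[
Y_j=X_jU_j,\qquad j=1,\dots,n,
\]
where the $U_j$ are i.i.d.\ copies of a positive variable $U$ with known density $g$, and
are independent of $(X_j)$. The loss is the squared norm $\|\cdot\|^2$ of $\IL^2(\IR_+)$.

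Mellin transform methods for density estimation in this model were developed in
\cite{BG,BCJ}, and an unknown $g$ is treated in \cite{BJS}. Brenner Miguel and Phandoidaen
\cite{BP} estimate $S$ by a spectral cut-off. If the Mellin transform of $g$ decays like
$|t|^{-\gamma}$ with $\gamma>1/2$, their estimator has risk of order
$n^{-2s/(2s+2\gamma-1)}$ over Mellin-Sobolev ellipsoids of order $s$. This holds for
independent data and, under summability conditions, for $\beta$-mixing sequences and
Bernoulli shifts. Their matching lower bound concerns independent data only. It does not
say whether the dependent sequences covered by the upper bound allow a better rate, or how
much better that rate could be. We answer both questions.

In additive deconvolution with dependent inputs, dependence is usually handled as an
additional variance term; see \cite{CDT,Kulik}. That it can also carry information is
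known in related models. It can identify an unknown error distribution \cite{GLL}, and
without measurement errors a Markov copula can be used to estimate the marginal
distribution efficiently \cite{CWY}. Closest to the mechanism studied here is \cite{RW},
where monotone regression turns into deconvolution, with a far slower rate, once the
pairing of design points and responses is lost. We show that serial dependence can restore
this pairing in part, and we bound the extent to which it can do so.

\paragraph{Copula processes}
A \emph{copula process} is a strictly stationary sequence $V=(V_j)_{j\in\IZ}$ with $V_0$
uniform on $(0,1)$. With $Q_S(v):=\inf\{x>0:S(x)\leq v\}$ we put
\[
X_j:=Q_S(V_j).
\]
Since $Q_S(v)>x$ if and only if $v<S(x)$, this sequence has survival function $S$. Every
stationary sequence with continuous $S$ has this form, with $V_j=S(X_j)$. We treat the law
of $V$ as known. Our lower bounds therefore also apply when it is not.

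\paragraph{Absolutely regular mixing ($\beta$-mixing)}
Let $\beta(m)$ be the total variation distance between the joint law of $(V_j)_{j\leq0}$
and $(V_j)_{j\geq m}$ and the product of their laws; see \cite{Bradley}. We call $V$
\emph{finitely dependent} if $\beta(m)=0$ for some $m$. It is \emph{geometrically mixing}
if $\beta(m)=O(e^{-\kappa m})$ for some $\kappa>0$, and \emph{super-geometrically mixing}
if this holds for every $\kappa>0$. The coefficients in \cite{BP} compare only $X_0$ and
$X_m$, and are at most $\beta(m)$.

\paragraph{Functional dependence measure}
If $V_j$ is a fixed measurable function of i.i.d.\ innovations with indices
$j,j-1,\dots$, then $V$ is a \emph{Bernoulli shift}. Following \cite{Wu}, we set
$\delta_1^X(k):=\IE|X_k-X_k^*|$, where $X_k^*$ is computed after the innovation at time
$0$ has been resampled. The condition used in \cite{BP} is
$\sum_k\delta_1^X(k)^{1/2}<\infty$.

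\medskip
Our results concern Mellin-Sobolev ellipsoids of order $s\geq1$ with bounded mean and with
median bounded away from zero. They are the following.
\begin{itemize}
\item Under a Fisher information condition on $\log U$, we give a lower bound for every
copula process in terms of its mixing coefficients (Theorem \ref{thm:lower}). The minimax
risk is never of smaller order than $n^{-2s/(2s+1)}$. Under finite dependence it is never
of smaller order than $n^{-s/(s+1)}$.
\item If $\IE(U)<\infty$, then for each $\eps>0$ there is a finitely dependent, pairwise
independent process with minimax risk $O(n^{-s/(s+1)+\eps})$ (Theorem \ref{thm:finite}).
\item If also $\IE((\log U)^2)<\infty$, there are geometrically mixing Bernoulli shifts
with risk $O(n^{-2s/(2s+1)+\eps})$. For each $\alpha>1$ there is a Bernoulli shift with
$\beta(m)=O(m^{-\alpha})$ and risk $O(((\log n)^{\alpha}/n)^{2s/(2s+1)})$, which matches
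the lower bound up to a constant (Theorem \ref{thm:shift}).
\end{itemize}
The processes are built to be extremal and are not proposed as models for data. They may
depend on the class and on $g$, but not on $S$ or $n$. The estimators use the process and
the parameters of the class. The lower bounds do not cover uniform errors.

Section \ref{sec:minimax} contains the lower bounds and Section \ref{sec:faster} the
constructions. Proofs are collected in the Appendix, Section \ref{sec:app}.

\section{Minimax}\label{sec:minimax}

\paragraph{Mellin transform}
We write $\sM[F](t):=\int_0^\infty x^{-1/2+it}F(x)\,dx$. This is the Fourier transform of
$z\mapsto e^{z/2}F(e^z)$, so it extends to $\IL^2(\IR_+)$ and satisfies
\begin{equation}\label{eq:mellin}
\|F\|^2=\frac1{2\pi}\int_{\IR}|\sM[F](t)|^2dt,\qquad
\sM[e^{h/2}F(e^h\,\cdot)](t)=e^{-ith}\sM[F](t).
\end{equation}
Throughout, $s\geq1$ is a real number. Let $\IW^s(L)$ be the set of survival functions of
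positive random variables with
\[
\int_{\IR}(1+t^2)^s|\sM[S](t)|^2dt\leq L\qquad\text{and}\qquad
\IE(X_0)=\int_0^\infty S(x)\,dx\leq L .
\]
We study the minimax risk
\[
\sR_n(V):=\inf_{\widehat S}\sup_{S\in\IW^s_*(L)}\IE(\|\widehat S-S\|^2),\qquad
\IW^s_*(L):=\{S\in\IW^s(L):S(1/L)\geq1/2\},
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$. We always assume that
$n\geq2$ and $L\geq L_s$, for a sufficiently large constant $L_s$ depending only on $s$.
The role of the condition on the median is explained by Proposition \ref{prop:median}.
Constants $c,C>0$ never depend on $n$ or $S$, and may change from line to line.

\paragraph{Independent data}
Consider the Beta densities $g_\gamma(x)=\gamma(1-x)^{\gamma-1}\Ii_{(0,1)}(x)$. For
$s,\gamma\in\IN$, large $L$ and i.i.d.\ $V$, the results of \cite[Section 2]{BP} give
\begin{equation}\label{eq:iid}
\sR_n(V)\asymp n^{-2s/(2s+2\gamma-1)}.
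\end{equation}
The condition on the median does not affect this. The hypotheses in the lower bound of
\cite{BP} equal $e^{-x}$ on $(0,1)$, so they satisfy it for $L\geq2$.

\paragraph{Dependent data}
Let $q(y):=e^yg(e^y)$ be the density of $\log U$. For the lower bounds we assume that
\begin{equation}\tag{\textbf{[G3]}}
\sqrt q\ \text{ is locally absolutely continuous and }\
\sum_{l\in\IZ}\operatorname*{ess\,sup}_{[l,l+1]}|(\sqrt q)'|^2<\infty .
\end{equation}
With an integral in place of the sum, this would be finiteness of the Fisher information
for the scale of $U$. The Mellin decay conditions \textbf{[G1]} and \textbf{[G2]} of
\cite{BP} are not assumed.

\begin{exs}
For the Gamma, Weibull and log-normal densities, and for $g_\gamma$ with $\gamma\geq3$, the
function $\sqrt q$ is Lipschitz and its derivative decays at least exponentially. Hence
\textbf{[G3]} holds. It fails for $g_1$ and $g_2$.
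\end{exs}

\begin{thm}\label{thm:lower}
Assume \textbf{[G3]}. There are $c>0$ and $A>1$, depending only on $s$ and $g$, such that
for every copula process $V$ and all $m,K\in\IN$,
\begin{equation}\label{eq:lower}
\sR_n(V)\geq c\Big(K^{2s}+\frac{n\beta(m)}{K}+\frac{nA^m}{K^2}\Big)^{-1}.
\end{equation}
\end{thm}

To see where the bound comes from, write $\log Y_j=\log Q_S(V_j)+\log U_j$. This is a
regression with hidden design points $V_j$. To learn about $S$ at resolution $1/K$ from
$Y_j$, one needs to locate $V_j$ at that resolution. The observations within distance $m$
can multiply the chance of a correct guess by a factor of order $A^m$ at most, and the
others can add only $O(\beta(m))$ to it. The relevant lag is therefore $m\asymp\log n$.

\begin{cor}\label{cor:lower}
Assume \textbf{[G3]}, and let $m_n:=\lceil\log n/((4s+4)\log A)\rceil$.
\begin{enumerate}[(i)]
\item For every copula process,
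\[
\sR_n(V)\geq c\big(n\max\{\beta(m_n),n^{-1/(4s+4)}\}\big)^{-2s/(2s+1)}
\geq c\,n^{-2s/(2s+1)}.
\]
\item If $\beta(m)=O(m^{-\alpha})$ with $\alpha>0$, then
$\sR_n(V)\geq c((\log n)^\alpha/n)^{2s/(2s+1)}$.
\item If $V$ is geometrically mixing, then $\sR_n(V)\geq c\,n^{-2s/(2s+1)+\eps}$ for some
$\eps>0$.
\item If $V$ is super-geometrically mixing, then $\sR_n(V)\geq c\,n^{-s/(s+1)-\eps}$ for
every $\eps>0$.
\item If $V$ is finitely dependent, then $\sR_n(V)\geq c\,n^{-s/(s+1)}$.
\end{enumerate}
In (ii)--(v) the constant may depend on $V$, and in (iv) also on $\eps$.
\end{cor}

The larger class $\IW^s(L)$ contains distributions close to zero whose relative spread is
arbitrarily small. For these, the observations say very little about $V$, and geometric
mixing is no better than finite dependence.

\begin{prop}\label{prop:median}
Assume \textbf{[G3]}, and let $V$ be geometrically mixing. For every $\eps>0$ there is
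$c>0$ such that the minimax risk over $\IW^s(L)$ is at least $c\,n^{-s/(s+1)-\eps}$.
\end{prop}

In particular, the condition on the median cannot be dropped from Theorem
\ref{thm:shift}(ii) below.

\section{Faster rates under dependency}\label{sec:faster}

Both constructions store information about $V_j$ in the signs $h_1(V_i)$ at nearby sites
$i$, where $h_1:=\Ii_{(0,1/2)}-\Ii_{[1/2,1)}$. The signs are read through
\[
\zeta_i:=\frac{Y_i}{1+Y_i},\qquad \chi(v):=\IE(\zeta_0\mid V_0=v),\qquad
\mu:=\int_0^1\chi,\qquad d:=\int_0^1\chi h_1 .
\]
Thus $\IE(\zeta_0\mid h_1(V_0))=\mu+d\,h_1(V_0)$. The numbers $\mu$ and $d$ depend on the
unknown $S$.

\begin{lem}\label{lem:gap}
There is $d_0=d_0(L,g)>0$ such that $d_0\leq d\leq1$ for all $S\in\IW^s_*(L)$.
\end{lem}

\paragraph{Finite dependence}
Fix $b\in\IN$ and put $m:=2^b+1$. For $\nu=2^j+k$ with $0\leq k<2^j$, let
$h_\nu(v):=h_1(2^jv-k)$. This is a Haar function of level $j=j(\nu)$ with values in
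$\{0,\pm1\}$. Let $\nu_1,\dots,\nu_r$ be the digits of $\nu$ in base $2^b$, where
$r=r(\nu)$, and define
\[
\sA_\nu:=\Big\{1+\sum_{i=1}^l(\nu_i+2):0\leq l\leq r\Big\}.
\]
The successive gaps in $\{0\}\cup\sA_\nu$ are $1,\nu_1+2,\dots,\nu_r+2$. They determine
$\nu$, they are at most $m$, and only the first equals $1$. For $i\in\IZ$ we call
\[
\varphi_{i,\nu}(v):=\lambda_{r(\nu)}\,h_\nu(v_i)\prod_{l\in\sA_\nu}h_1(v_{i+l}),\qquad
\lambda_r:=\frac{4^{-r}}{4mb},
\]
a \emph{word}. Its \emph{marked sites} are $i+(\{0\}\cup\sA_\nu)$ and its \emph{span} is
$[i,i+\max\sA_\nu]$. For a finite interval $I\subset\IZ$ let
\begin{equation}\label{eq:density}
p_I(v):=\sum_{\Phi}\prod_{\varphi\in\Phi}\varphi(v),\qquad v\in(0,1)^I.
\end{equation}
The sum runs over all sets $\Phi$ of words whose spans are pairwise disjoint and contained
in $I$. The empty set contributes $1$.

\begin{prop}\label{prop:finite}
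The $p_I$ are the finite-dimensional densities of a pairwise independent copula process
with $\beta(m+1)=0$. For integrable $f$, bounded $f_0$ with $\int_0^1f_0=0$, and
$r=r(\nu)$,
\begin{equation}\label{eq:moment}
\IE\Big(f(V_0)\prod_{l\in\sA_\nu}f_0(V_l)\Big)
=\lambda_r\Big(\int_0^1f_0h_1\Big)^{r+1}\int_0^1fh_\nu .
\end{equation}
\end{prop}

Formula \eqref{eq:density} is a hard-core partition function with signed weights, and its
positivity is proved by the induction familiar from the Lov\'asz local lemma; see
\cite{Shearer,SS}. Finitely dependent processes were specified through explicit formulas
for their finite-dimensional laws in \cite{AGKV}. The purpose of our words is
\eqref{eq:moment}. It makes a Haar coefficient of $Q_S^{1/2}$ of level $j$ visible in a
moment of the observations, attenuated only by a factor of order $(d/4)^{j/b}$.

\begin{thm}\label{thm:finite}
Let $\IE(U)<\infty$ and $\eps>0$. If $b>2\eps^{-1}\log_2(4/d_0)$, then the process of
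Proposition \ref{prop:finite} satisfies
\[
\sR_n(V)\leq C\,n^{-s/(s+1)+\eps}.
\]
\end{thm}

By pairwise independence, the estimator of \cite{BP} with any deterministic cut-off has
exactly the same risk under this process as for i.i.d.\ data. Yet for small $\eps$,
Theorem \ref{thm:finite} improves on the exponent $2s/(2s+2\gamma-1)$ whenever
$\gamma>3/2$. This includes the density $g_2$ from the simulations in \cite{BP}. The
theorem also covers log-normal errors, the multiplicative analogue of the Gaussian errors
that lead to logarithmic rates for independent data \cite{Fan}.

\paragraph{Bernoulli shifts}
Put $\eta:=d_0/5$, let $\ell_0\geq9/\eta^2$ be a power of two, and set
$\sL:=\{\ell_0,2\ell_0,4\ell_0,\dots\}$. Take positive weights $(\pi_\ell)_{\ell\in\sL}$
with
\begin{equation}\label{eq:weights}
\sum_{\ell\in\sL}2\ell\pi_\ell\leq\tfrac12,\qquad\sum_{\ell\in\sL}\ell^2\pi_\ell<\infty .
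\end{equation}
For each $\ell\in\sL$ we also take a \emph{codebook}, that is, vectors
$w^\ell(a)\in\{\pm1\}^\ell$ for $1\leq a\leq2^{\ell/\ell_0}$.

The innovation at time $i$ is $(\Lambda_i,W_i,\sigma_i,W_i')$, with independent
components. Here $W_i$ and $W_i'$ are uniform on $(0,1)$, $\sigma_i$ is a symmetric sign,
and $\Lambda_i$ equals $2\ell$ with probability $\pi_\ell$ and $0$ otherwise. We say that
site $i$ \emph{claims} the sites $j$ with $i\leq j<i+\Lambda_i$. If $\Lambda_i=2\ell$ and
no earlier site claims $i$, these sites form a \emph{block of type $\ell$} with
\emph{label} $a_i:=\lceil2^{\ell/\ell_0}W_i\rceil$. Distinct blocks are disjoint. We
define $V$ as follows.
\begin{itemize}
\item At the site $j=i+r-1$, $1\leq r\leq\ell$, in the first half of such a block, put
$B_j:=\sigma_iw_r^\ell(a_i)$. Let $V_j:=W_j'/2$ if $B_j=1$ and $V_j:=(1+W_j')/2$ if
$B_j=-1$.
\item On the second half of the block, put $V_j:=W_i$ and $B_j:=0$.
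\item Outside all blocks, put $V_j:=W_j'$ and $B_j:=0$.
\end{itemize}
Given all the $\Lambda_i$, each $V_j$ is uniform. So $V$ is a copula process and a
Bernoulli shift. The second half of a block repeats one design point, and the first half
announces its leading binary digits. The codebooks will be found by Shannon's random
coding argument \cite{Shannon}.

\begin{prop}\label{prop:shift}
Let $\tau(m):=\sum_{k\geq m}\IP(\Lambda_0>k)$. For all codebooks, all $S\in\IW^s(L)$ and
$m,k\in\IN$,
\begin{equation}\label{eq:coeff}
\beta(2m)\leq4\tau(m),\qquad\delta_1^X(k)\leq8L\,\IP(\Lambda_0>k/2).
\end{equation}
If $\IE(U+(\log U)^2)<\infty$, then there are codebooks such that, for all $n$,
\begin{equation}\label{eq:blockrisk}
\sR_n(V)\leq C\Big((n\ell\pi_\ell)^{-2s/(2s+1)}+\frac1{n\pi_\ell^2}\Big),
\end{equation}
where $\ell=\ell(n)$ is the element of $\sL$ in $[5\ell_0\log n,10\ell_0\log n)$.
\end{prop}

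Taking $\pi_\ell=c\,\ell^{-1-\alpha}$ and $\pi_\ell=c\exp(-\eps\ell/(20\ell_0))$
respectively, with $c$ so small that \eqref{eq:weights} holds, gives the two parts of the
next theorem.

\begin{thm}\label{thm:shift}
Let $\IE(U+(\log U)^2)<\infty$.
\begin{enumerate}[(i)]
\item For every $\alpha>1$ there is a Bernoulli shift $V$ with $\beta(m)=O(m^{-\alpha})$,
$\delta_1^X(k)=O(k^{-1-\alpha})$ and
\[
\sR_n(V)\leq C\big((\log n)^\alpha/n\big)^{2s/(2s+1)}.
\]
\item For every $\eps>0$ there is a Bernoulli shift $V$ for which $\beta(m)$ and
$\delta_1^X(k)$ decay geometrically and $\sR_n(V)\leq C\,n^{-2s/(2s+1)+\eps}$.
\end{enumerate}
In both cases $\sum_k\delta_1^X(k)^{1/2}$ is bounded uniformly over $\IW^s(L)$.
\end{thm}

\paragraph{Optimal exponents}
Call $e(V):=\liminf_n(-\log\sR_n(V)/\log n)$ the exponent of $V$. Corollary
\ref{cor:lower} and Theorems \ref{thm:finite} and \ref{thm:shift} combine as follows.

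\begin{cor}
Assume \textbf{[G3]} and $\IE(U+(\log U)^2)<\infty$. Then the supremum of $e(V)$ over each
of the following classes of copula processes is as stated.
\begin{center}
\begin{tabular}{ll}\toprule
class & $\sup e(V)$\\\midrule
finitely dependent & $2s/(2s+2)$\\
super-geometrically mixing & $2s/(2s+2)$\\
geometrically mixing & $2s/(2s+1)$, not attained\\
$\beta(m)=O(m^{-\alpha})$, for a given $\alpha>1$ & $2s/(2s+1)$, attained\\
all copula processes & $2s/(2s+1)$, attained\\\bottomrule
\end{tabular}
\end{center}
In the fourth class the best order of $\sR_n(V)$ is exactly
$((\log n)^\alpha/n)^{2s/(2s+1)}$.
\end{cor}

For instance, for $s=1$ and $g=g_3$, the exponent is $2/7$ under independence by
\eqref{eq:iid}. Its supremum is $1/2$ under finite dependence and $2/3$ under geometric
mixing.

\section{Appendix}\label{sec:app}

\subsection{Useful inequalities}

\begin{lem}[van Trees' inequality, {\cite{GL}, \cite[Theorem 2.13]{Tsy}}]\label{lem:vt}
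Let $p_\omega(z)$, $|\omega|\leq a$, be jointly measurable probability densities,
absolutely continuous in $\omega$ for almost every $z$, with bounded Fisher information
$\mathcal I(\omega)$. If $\omega$ has density $a^{-1}\cos^2(\pi\omega/(2a))$ on $[-a,a]$,
then every estimator satisfies
$\IE((\widehat\omega-\omega)^2)\geq(\IE(\mathcal I(\omega))+\pi^2/a^2)^{-1}$.
\end{lem}

\begin{lem}[Nemirovski's inequality, \cite{DGVW}]\label{lem:nem}
For independent centred random vectors $Z_i$ in $\IR^D$, $D\geq3$, we have
$\IE(\|\sum_iZ_i\|_\infty^2)\leq2e\log(D)\sum_i\IE(\|Z_i\|_\infty^2)$.
\end{lem}

\begin{lem}[Azuma--Hoeffding inequality, \cite{Azuma}]\label{lem:az}
If $Z_1,\dots,Z_\ell$ are martingale differences with $|Z_r|\leq1$, then
$\IP(\sum_rZ_r\geq\eta\ell)\leq e^{-\eta^2\ell/2}$ for $\eta>0$.
\end{lem}

\subsection{Proofs of Section \ref{sec:minimax}}

Put $\xi_j:=\log U_j$, and let $\rho:=-q'/q$ where this is defined and $\rho:=0$
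elsewhere. Under \textbf{[G3]}, the functions $\sqrt q$ and $q$ are bounded and Lipschitz,
$q'$ is integrable, $\IE(\rho(\xi_0))=0$ and $J:=\IE(\rho(\xi_0)^2)<\infty$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply van Trees' inequality to a $K$-dimensional family. The trace of its Fisher
information is controlled by the following lemma, which is proved afterwards.

\begin{lem}\label{lem:info}
Let $\theta$ map $(0,1)$ measurably into an interval of length $\Delta\leq3$, and put
$Z_j:=\theta(V_j)+\xi_j$. Let $I_1,\dots,I_K\subset(0,1)$ be disjoint intervals of length
at most $1/K$, and let $|f_k|\leq\Ii_{I_k}$. Then for every $m\in\IN$,
\[
\sum_{k=1}^K\IE\bigg(\IE\Big(\sum_{j=1}^nf_k(V_j)\rho(\xi_j)\,\Big|\,Z_1,\dots,Z_n\Big)^2\bigg)
\leq C(g)\,n\Big(\beta(m)+\frac{(1+\Delta\|q'\|_1)^{4m}}K\Big).
\]
\end{lem}

Fix a smooth non-increasing function $G_0$ with $G_0=1$ on $(-\infty,-1]$, $G_0=0$ on
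$[2,\infty)$ and $G_0(z)=(2-z)/3$ on $[0,1]$. Fix a non-zero smooth $\psi$ with support in
$(0,1)$ and $|\psi|,|\psi'|\leq1$. For $a:=K^{-s}/6$ and $\omega\in[-a,a]^K$ define
\[
G_\omega(z):=G_0(z)+\sum_{k=1}^K\omega_k\psi(Kz-k+1),\qquad S_\omega(x):=G_\omega(\log x).
\]
As $s\geq1$, we have $G_\omega'\leq-1/6$ on $[0,1]$. So $S_\omega$ is the survival function
of a law on $[e^{-1},e^2]$. The function $e^{z/2}G_0(z)$ is a Schwartz function. The
Sobolev norm of order $r$ of $e^{z/2}(G_\omega-G_0)(z)$ is at most $CaK^r$ for $r=0$ and
$r=\lceil s\rceil$, and hence for $r=s$ by H\"older's inequality. Therefore
$S_\omega\in\IW^s_*(L)$ for $L\geq L_s$.

Let $\theta_\omega:=\log Q_{S_\omega}$, which takes values in $[-1,2]$. The function
$G_\omega$ maps $((k-1)/K,k/K)$ onto an interval $I_k$ of length $1/(3K)$ which does not
depend on $\omega$. Implicit differentiation gives
$|\partial_{\omega_k}\theta_\omega|\leq6\,\Ii_{I_k}$. The variables $Z_j=\log Y_j$ have the
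joint density
\[
p_\omega(z)=\IE\Big(\prod_{j=1}^nq(z_j-\theta_\omega(V_j))\Big),
\]
which is Lipschitz in $\omega$. For almost every $z$ we may differentiate under the
expectation, by dominated convergence. The score for $\omega_k$ is thus
$\IE(\sum_j\partial_{\omega_k}\theta_\omega(V_j)\rho(\xi_j)\mid Z_1,\dots,Z_n)$. By Lemma
\ref{lem:info} with $A:=(1+3\|q'\|_1)^4$, the corresponding Fisher informations satisfy
\[
\sum_{k=1}^K\mathcal I_k(\omega)\leq Cn(\beta(m)+A^m/K)\qquad\text{for all }\omega .
\]

Given $\widehat S$, let $\widehat\omega_k$ be the coefficients of the projection in
$\IL^2([0,1])$ of $\widehat S(e^z)-G_0(z)$ onto the orthogonal functions $\psi(Kz-k+1)$.
Then $\|\widehat S-S_\omega\|^2\geq cK^{-1}\sum_k(\widehat\omega_k-\omega_k)^2$. Give the
coordinates of $\omega$ independent priors as in Lemma \ref{lem:vt}. Apply that lemma to
each coordinate conditionally on the others, and then use Jensen's inequality. This gives
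\[
\sR_n(V)\geq c\Big(\frac1K\sum_{k=1}^K\IE(\mathcal I_k(\omega))+\frac{\pi^2}{a^2}\Big)^{-1},
\]
which implies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
\emph{Step 1: removing the cross terms.} We symmetrise with a second sample that has the
same design. Let $(\xi_j')$ be an independent copy of $(\xi_j)$ and
$Z_j':=\theta(V_j)+\xi_j'$. Write $Z,Z'$ for the vectors with indices $1,\dots,n$, and put
\[
D_{jk}:=f_k(V_j)(\rho(\xi_j)-\rho(\xi_j')),\qquad\overline D_{jk}:=\IE(D_{jk}\mid Z,Z').
\]
Since $\rho(\xi_j')$ is centred and independent of $(V,Z)$, the $k$-th conditional
expectation in the lemma equals $\IE(\sum_j\overline D_{jk}\mid Z)$. Exchanging $\xi_j$ and
$\xi_j'$ preserves the probability measure and the $\sigma$-field $\sigma(Z,Z')$. It
changes the sign of $D_{jk}$ and fixes $D_{ik}$ for $i\neq j$. It therefore acts in the
same way on $\overline D_{jk}$ and $\overline D_{ik}$, and these variables are orthogonal.
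Consequently the left-hand side in the lemma is at most
\begin{equation}\label{eq:diag}
\sum_{j,k}\IE(\overline D_{jk}^2)\leq
4\sum_{j=1}^n\sum_{k=1}^K\IE\big(\IE(f_k(V_j)\rho(\xi_j)\mid Z,Z')^2\big).
\end{equation}

\emph{Step 2: one site.} Fix $j$ and, by stationarity, relabel it as $0$. Let
$T:=(V_i)_{|i|\geq m}$, $Z^{\rm in}:=(Z_i,Z_i')_{|i|<m}$ and $\sH:=\sigma(T,Z^{\rm in})$.
The other observations are functions of $T$ and of errors which are independent of
$(V,(\xi_i,\xi_i')_{|i|<m})$. Hence the inner sum in \eqref{eq:diag} does not decrease if
we condition on $\sH$ instead. Choose versions $P_k(T,Z^{\rm in})\geq0$ of
$\IP(V_0\in I_k\mid\sH)$ with $\sum_kP_k\leq1$ everywhere. By the conditional
Cauchy--Schwarz inequality, the inner sum is at most
\begin{equation}\label{eq:guess}
\sum_{k=1}^K\IE\big(\Ii_{I_k}(V_0)\,\rho(\xi_0)^2P_k(T,Z^{\rm in})\big).
\end{equation}
Put $t_k:=\IP(V_0\in I_k\mid T)$. We split the $k$-th term according to whether
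$t_k>2/K$.

The joint law of $(V_i)_{i\leq-m}$, $V_0$ and $(V_i)_{i\geq m}$ is within $2\beta(m)$ of
the product of the three laws. So the law of $(V_0,T)$ is within
$2\beta(m)+\beta(2m)\leq3\beta(m)$ of the product of its marginals. As $\xi_0$ is
independent of $V$, the part of \eqref{eq:guess} with $t_k>2/K$ is at most
\[
J\,\IE\Big(\sum_kt_k\Ii_{\{t_k>2/K\}}\Big)\leq2J\,\IE\Big(\sum_k(t_k-|I_k|)_+\Big)
\leq6J\beta(m).
\]

For the other part, let $\Theta$ be the interval containing the values of $\theta$. The
function $\overline q(z):=\sup_{\vartheta\in\Theta}q(z-\vartheta)$ has integral at most
$1+\Delta\|q'\|_1$. Since $\rho^2q\leq4|(\sqrt q)'|^2$, \textbf{[G3]} provides a function
$\overline r$ with integral at most $C(g)$ such that
$(\rho^2q)(z-\vartheta)\leq\overline r(z)$ for each $\vartheta\in\Theta$ and almost all
$z$. Let $\Omega$ be the function on $\IR^{4m-2}$ that is the product of $\overline r$ in
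the coordinate of $Z_0$ and of $\overline q$ in all other coordinates. Then
\[
\IE\big(\rho(\xi_0)^2P_k(T,Z^{\rm in})\mid V\big)\leq\int P_k(T,z)\Omega(z)\,dz,
\]
and the right-hand side depends only on $T$. The part of \eqref{eq:guess} with
$t_k\leq2/K$ is therefore at most
\[
\frac2K\,\IE\Big(\int\sum_kP_k(T,z)\Omega(z)\,dz\Big)\leq\frac2K\int\Omega
\leq\frac{C(g)}K(1+\Delta\|q'\|_1)^{4m}.
\]
Inserting both bounds in \eqref{eq:diag} proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
For (i), put $n_*:=n\max\{\beta(m_n),n^{-1/(4s+4)}\}$ and
$K:=\lceil n_*^{1/(2s+1)}\rceil$. Then $K\geq n^{2/(4s+4)}$ and
$A^{m_n}\leq An^{1/(4s+4)}$. Hence $n(\beta(m_n)+A^{m_n}/K)\leq(1+A)n_*$, and
\eqref{eq:lower} gives the claim. Parts (ii) and (iii) are special cases of (i).

For (iv) and (v), take $K:=\lceil n^{1/(2s+2)}\rceil$. In (v) use a fixed $m$ with
$\beta(m)=0$. In (iv) use $m:=\lceil\eps\log n/\log A\rceil$, for which $\beta(m)\leq C/K$
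and $A^m\leq An^\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:median}]
Let $\beta(m)\leq Ce^{-\kappa m}$, and choose $\Delta\in(0,3]$ with
$4\log(1+\Delta\|q'\|_1)\leq\kappa\eps$. Repeat the proof of Theorem \ref{thm:lower} with
$S_\omega(x):=G_\omega(3(\log x-z_0)/\Delta)$. The mean and the squared Mellin-Sobolev norm
are now at most $C(s,\Delta)e^{z_0}$. Hence $S_\omega\in\IW^s(L)$ for a fixed,
sufficiently negative $z_0$. The values of $\theta_\omega$ lie in an interval of length
$\Delta$, so we obtain \eqref{eq:lower} over $\IW^s(L)$ with $A=e^{\kappa\eps}$ and another
constant $c$. Take $m:=\lceil\kappa^{-1}\log n\rceil$ and $K:=\lceil n^{1/(2s+2)}\rceil$.
\end{proof}

\subsection{Proofs of Section \ref{sec:faster}}

Since $\|S\|^2\leq L$ on $\IW^s(L)$, it suffices to prove the risk bounds for large $n$.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Clearly $d\leq1$. As $s\geq1$, the function $F(z):=e^{z/2}S(e^z)$ satisfies
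$\int|F'|^2\leq L$, so $|F(z+h)-F(z)|\leq\sqrt{Lh}$ for $h>0$. In particular $S$ is
continuous. Since $S(1/L)\geq1/2\geq S(2L)$, there is $x_0\in[1/L,2L]$ with $S(x_0)=1/2$.
Then $e^{h/2}S(e^hx_0)\geq1/2-L\sqrt h$, so $S(e^hx_0)\geq1/4$ for some $h=h(L)>0$. It
follows that $Q_S>e^hx_0$ on $(0,1/4)$, $Q_S>x_0$ on $(0,1/2)$, and $Q_S\leq x_0$ on
$[1/2,1)$. Hence
\[
d\geq\frac14\min_{1/L\leq x\leq2L}\IE\Big(\frac{e^hxU}{1+e^hxU}-\frac{xU}{1+xU}\Big)=:d_0,
\]
and $d_0>0$ because the expectation is positive and continuous in $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
\emph{Positivity.} We show by induction on $j-i$ that
\begin{equation}\label{eq:ratio}
p_{[i,j]}\geq\Big(1-\frac1{2m}\Big)p_{[i+1,j]}>0,
\end{equation}
where $p_\emptyset=1$. Sorting the terms of \eqref{eq:density} by the word starting at $i$
gives
\[
p_{[i,j]}=p_{[i+1,j]}+\sum_{\nu:\,i+\max\sA_\nu\leq j}\varphi_{i,\nu}\,p_{[i+\max\sA_\nu+1,j]}.
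\]
We have $\max\sA_\nu\leq(r(\nu)+1)m$ and $(1-1/(2m))^m\geq1/2$. The induction hypothesis
thus gives $0<p_{[i+\max\sA_\nu+1,j]}\leq2^{r(\nu)+1}p_{[i+1,j]}$. The indices with
$r(\nu)=r$ fill $b$ Haar levels, so at most $b$ of the corresponding $h_\nu(v_i)$ are
non-zero. The modulus of the sum is therefore at most
$\sum_{r\geq1}b\lambda_r2^{r+1}p_{[i+1,j]}=p_{[i+1,j]}/(2m)$. This proves \eqref{eq:ratio}.

\emph{Marginals.} Each term of \eqref{eq:density} is a constant times a product of centred
functions, one for each marked site. Integrating out a variable thus deletes the terms in
which its site is marked, and leaves the others unchanged.

An end point of $I$ lies in the span of a word within $I$ only if it is marked. Hence the
$p_I$ are consistent. They are shift invariant and $p_{\{i\}}=1$, so Kolmogorov's theorem
yields a copula process. Every word has at least three marked sites, which gives pairwise
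independence. If a span meets $m$ given consecutive sites, then one of them is marked.
Integrating $p_{[i,j]}$ over $v_1,\dots,v_m$, for $i\leq0$ and $j>m$, therefore leaves
$p_{[i,0]}\,p_{[m+1,j]}$. This shows that $\beta(m+1)=0$.

\emph{The moment identity.} Integrate against $p_{[0,\max\sA_\nu]}$. A term can contribute
only if its marked sites include $\sA_\nu$ and are contained in $\{0\}\cup\sA_\nu$. Each
word begins with two adjacent marked sites, and the only adjacent pair in
$\{0\}\cup\sA_\nu$ is $\{0,1\}$. So the term consists of a single word, which must be
$\varphi_{0,\nu}$. Its contribution is the right-hand side of \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We estimate $\Psi_S(v):=\int_0^vQ_S^{1/2}$ at an almost parametric rate, and then use the
following lemma.

\begin{lem}\label{lem:stab}
For $S,\widetilde S\in\IW^s(L)$, $K\geq1$ and $n\geq2$,
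\[
\|S-\widetilde S\|^2\leq C(L)\big(K^{-2s}+K^2\log(n)\,\|\Psi_S-\Psi_{\widetilde S}\|_\infty^2+n^{-1}\big).
\]
\end{lem}

Put $R:=\lceil b^{-1}\log_2n\rceil$, $a_0:=\int_0^1Q_S^{1/2}$ and
$a_\nu:=\int_0^1Q_S^{1/2}h_\nu$ for $1\leq\nu<2^{bR}$. All these coefficients are bounded
by $\sqrt L$. By \eqref{eq:moment} with $f_0=\chi-\mu$ and $r=r(\nu)$,
\begin{align*}
e_\nu&:=\frac1{\IE(U^{1/2})}\IE\Big(Y_0^{1/2}\prod_{l\in\sA_\nu}(\zeta_l-\mu)\Big)
=\lambda_rd^{r+1}a_\nu,\\
e_*&:=\IE\Big(\zeta_0\prod_{l\in\sA_1}(\zeta_l-\mu)\Big)=\lambda_1d^3 .
\end{align*}
Moreover $a_0=\IE(Y_0^{1/2})/\IE(U^{1/2})$.

Let $j_i:=1+(i-1)(R+3)m$ for $1\leq i\leq N:=\lfloor n/((R+3)m)\rfloor$. The windows of
observations $[j_i,j_i+(R+1)m]$ are i.i.d., and $N\geq cn/\log n$. Let $\widehat\mu$ and
$\widehat a_0$ be the averages of $\zeta_{j_i}$ and $Y_{j_i}^{1/2}/\IE(U^{1/2})$. Their
mean squared errors are $O(1/N)$. Let $\widehat e_\nu$ and $\widehat e_*$ be the empirical
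versions of $e_\nu$ and $e_*$ over the $N$ windows, with $\widehat\mu$ in place of $\mu$.

All factors $\zeta_l-\mu$ and $\zeta_l-\widehat\mu$ are bounded by $1$. Replacing
$\widehat\mu$ by $\mu$ therefore changes each $\widehat e_\nu$ by at most
$(R+1)\widehat a_0|\widehat\mu-\mu|$, and
\[
\IE(\widehat a_0^2(\widehat\mu-\mu)^2)\leq2a_0^2\,\IE((\widehat\mu-\mu)^2)+2\Var(\widehat a_0)\leq C/N.
\]
After the replacement we can apply Lemma \ref{lem:nem}, since $\IE(Y_0)\leq L\,\IE(U)$ and
there are at most $2^bn$ indices. We obtain
\[
\IE\big(\max_\nu|\widehat e_\nu-e_\nu|^2\big)\leq C(\log n)^2/N,\qquad
\IE((\widehat e_*-e_*)^2)\leq C/N .
\]
Let $\widehat d^{\,3}$ be the point of $[d_0^3,1]$ nearest to $\widehat e_*/\lambda_1$. Then
$\IE((\widehat d-d)^2)\leq C/N$. For
$\widehat a_\nu:=\widehat e_\nu/(\lambda_r\widehat d^{\,r+1})$ we have, as $r\leq R$,
\[
|\widehat a_\nu-a_\nu|\leq C(4/d_0)^R\big(|\widehat e_\nu-e_\nu|+R|\widehat d-d|\big).
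\]

Now define
\[
\widehat\Psi(v):=\widehat a_0v+\sum_{1\leq\nu<2^{bR}}\widehat a_\nu\,2^{j(\nu)}\int_0^vh_\nu .
\]
With the true coefficients, this is the linear interpolation of $\Psi_S$ at the multiples
of $2^{-bR}\leq1/n$. By the Cauchy--Schwarz inequality, that interpolation is within
$\sqrt{L/n}$ of $\Psi_S$. The functions $2^{j(\nu)}\int_0^vh_\nu$ are bounded by $1/2$, and
at each $v$ at most $bR$ of them are non-zero. Hence
\[
\IE(\|\widehat\Psi-\Psi_S\|_\infty^2)\leq C(\log n)^5(4/d_0)^{2R}n^{-1}
\leq C(\log n)^5n^{-1+\eps'},\qquad\eps':=\tfrac2b\log_2(4/d_0)<\eps .
\]
Fix a sequence in $\IW^s_*(L)$ whose functions $\Psi$ are dense in the supremum norm among
those of the class. Let $\widehat S$ be its first element that minimises
$\|\Psi_{\widehat S}-\widehat\Psi\|_\infty$ up to $1/n$. Then
$\|\Psi_{\widehat S}-\Psi_S\|_\infty\leq2\|\widehat\Psi-\Psi_S\|_\infty+1/n$. Lemma
\ref{lem:stab} with $K=n^{1/(2s+2)}$ bounds the risk by
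$C(\log n)^6n^{-s/(s+1)+\eps'}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
\emph{Step 1: the dependence coefficients.} The probability that some site $i\leq0$ claims
$m$ is at most $\tau(m)$. By \eqref{eq:weights}, $\tau(0)\leq1/2$ and
$\sum_m\tau(m)<\infty$.

Resample all innovations at times $i\leq0$. This gives a copy $V^*$ of $V$ which is
independent of $(V_j)_{j\leq0}$. Suppose that, in both versions, no site $i\leq0$ claims
$m$ and no site $i\leq m$ claims $2m$. Then the same blocks start after time $m$, and no
other block reaches $2m$. So $V_j=V_j^*$ for all $j\geq2m$. It follows that
$\beta(2m)\leq4\tau(m)$.

Now resample only the innovation at time $0$. The value $V_k$ can change only if, in one of
the two versions, site $0$ claims $k$ or claims a site $i\in[1,k]$ that claims $k$. This
event has probability at most
\[
2\IP(\Lambda_0>k)+2\sum_{i=1}^k\IP(\Lambda_0>i)\IP(\Lambda_0>k-i)
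\leq(2+4\tau(0))\IP(\Lambda_0>k/2)\leq4\IP(\Lambda_0>k/2).
\]
It is determined by the lengths in the two versions. Given these, both $X_k$ and $X_k^*$
have mean at most $L$. This proves \eqref{eq:coeff}.

\emph{Step 2: the codebooks.} Fix $\ell\in\sL$ and write $w=w^\ell$. Call $(j,a)$ a
\emph{true pair} if a block of type $\ell$ with label $a$ starts at $j$. Cut $\IZ$ at both
ends of the second half of every block, of any type. The cuts are at least $\ell_0$ apart,
so they divide the window $[j,j+\ell-1]$ into at most $2\ell/\ell_0$ pieces. Let
$\sB_\ell(j)$ be the event that for some label $a$ one of the following holds:
\begin{gather}
\sum_{\text{pieces }P}\Big|\sum_{r:\,j+r-1\in P}w_r(a)\Big|>\eta\ell,\label{eq:bad1}\\
(j,a)\text{ is not a true pair and }\Big|\sum_{r=1}^\ell w_r(a)B_{j+r-1}\Big|>\eta\ell.\label{eq:bad2}
\end{gather}
This event depends only on the codebooks and on the \emph{skeleton}
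$(\Lambda_i,W_i,\sigma_i)_{i\in\IZ}$. It does not depend on $S$.

Let all entries of all codebooks be independent symmetric signs. Condition on the skeleton
and on the codebooks of the other types, and fix $a$. A union bound over the signs of the
inner sums and Lemma \ref{lem:az} show that \eqref{eq:bad1} has probability at most
$4^{\ell/\ell_0}e^{-\eta^2\ell/2}$.

For \eqref{eq:bad2}, note that first halves of distinct blocks of type $\ell$ are separated
by at least $\ell$ sites. So the window meets at most one of them. Each $B_{j+r-1}$ is thus
either fixed by the conditioning or equal to $\sigma w_{r-o}(a')$, where the sign $\sigma$,
the offset $o$ and the label $a'$ are fixed and do not depend on $r$. If there is no such
block, the summands in \eqref{eq:bad2} are independent and centred. If $a'\neq a$, the same
holds after conditioning on $w(a')$. If $a'=a$ and $(j,a)$ is not a true pair, then
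$o\neq0$. The summands are then martingale differences, in increasing order of $r$ if $o>0$
and in decreasing order if $o<0$. In all cases \eqref{eq:bad2} has probability at most
$2e^{-\eta^2\ell/2}$.

Summing over the labels and using $\eta^2\geq9/\ell_0$, we get
\[
\IP(\sB_\ell(j))\leq2\cdot8^{\ell/\ell_0}e^{-\eta^2\ell/2}\leq2e^{-2\ell/\ell_0}.
\]
Hence $\sum_{\ell\in\sL}e^{\ell/\ell_0}\IP(\sB_\ell(0)\mid\text{codebooks})$ has finite
expectation. We fix codebooks for which this sum is finite. By stationarity, they satisfy
\begin{equation}\label{eq:good}
\IP(\sB_\ell(j))\leq Ce^{-\ell/\ell_0}\qquad\text{for all }\ell\in\sL,\ j\in\IZ .
\end{equation}

\emph{Step 3: decoding.} From now on $\ell=\ell(n)$, and $n$ is so large that
$4\ell\leq n$. For $1\leq j\leq\lceil n/2\rceil$, we \emph{accept} $(j,a)$ if
\[
|\Gamma(j,a)|\geq3\eta\ell,\qquad\text{where}\quad\Gamma(j,a):=\sum_{r=1}^\ell w_r(a)\zeta_{j+r-1}.
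\]
Given the skeleton, the $\zeta_i$ are independent, lie in $[0,1]$ and have means
$dB_i+\mu_i$. Here $\mu_i=\chi(V_i)$ on the second halves of blocks and $\mu_i=\mu$
elsewhere, so $\mu_i\in[0,1]$ is constant on each piece. Outside $\sB_\ell(j)$, the
conditional mean of $\Gamma(j,a)$ therefore has modulus at least
$(d-\eta)\ell\geq4\eta\ell$ for a true pair, and at most $2\eta\ell$ for any other pair. By
Lemma \ref{lem:az} and \eqref{eq:good}, the accepted pairs are exactly the true pairs with
$1\leq j\leq\lceil n/2\rceil$, except on an event of probability at most
\[
n\big(Ce^{-\ell/\ell_0}+2\cdot2^{\ell/\ell_0}e^{-\eta^2\ell/2}\big)\leq C/n .
\]

\emph{Step 4: counting blocks.} We may assume that $n\pi_\ell\geq8$, since
\eqref{eq:blockrisk} is trivial otherwise. Let $N_0$ be the power of two in
$(n\pi_\ell/16,n\pi_\ell/8]$. Let $E_i$ be the event that a block of type $\ell$ starts at
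$i$. Then $\IP(E_i)\geq\pi_\ell(1-\tau(1))\geq\pi_\ell/2$. For $k\geq1$, ignoring the claims
of sites $i\leq0$ turns $E_k$ into an event independent of $E_0$, and changes it on a set
of probability at most $\tau(k)$. So the covariance of $\Ii_{E_0}$ and $\Ii_{E_k}$ is at
most $\tau(k)$ in modulus.

The number of blocks of type $\ell$ starting in $[1,\lceil n/2\rceil]$ thus has mean at
least $2N_0$ and variance at most $Cn$. By Chebyshev's inequality, it is smaller than $N_0$
with probability at most $C/(n\pi_\ell^2)$.

Consider the first $N_0$ blocks of type $\ell$ that start at positive times. Their
positions are determined by the lengths, so their values $W_i$ are i.i.d.\ uniform. Two of
their labels coincide with probability at most $n^22^{-\ell/\ell_0}\leq1/n$.

\emph{Step 5: estimation.} The second halves of these blocks contain $M:=N_0\ell$
observations. Listing the blocks by increasing $W_i$ puts the corresponding $X$-values in
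non-increasing order. For such data we have the following lemma.

\begin{lem}\label{lem:order}
Let $\IE(U+(\log U)^2)<\infty$. There is a power of two $C_0=C_0(g)$ with the following
property. Let $M$ and $K$ be powers of two with $C_0K^2\leq M$. Suppose we observe
$y_i=x_iU_i$ for $1\leq i\leq M$, where $x_1\geq\dots\geq x_M>0$ are unknown numbers with
average $\overline x$ and empirical survival function $S_x$. Then there is an estimator
$\widehat\sM$ with
\[
\IE\int_{-K}^K|\widehat\sM(t)-\sM[S_x](t)|^2dt\leq C(g)\,\frac{\overline xK}M .
\]
\end{lem}

Let $K$ be the largest power of two not exceeding $M^{1/(2s+1)}$. Then $C_0K^2\leq M$ for
large $n$. Apply the lemma conditionally on the $X$-values, and put
$S^\circ:=\sM^{-1}[\widehat\sM\,\Ii_{[-K,K]}]$. We have $\IE(\overline x)\leq L$ and
$\IE(\|S_x-S\|^2)\leq L/N_0$. By \eqref{eq:mellin},
\[
\IE(\|S^\circ-S\|^2)\leq C\Big(K^{-2s}+\frac KM+\frac1{N_0}\Big)
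\leq C\Big((n\ell\pi_\ell)^{-2s/(2s+1)}+\frac1{n\pi_\ell}\Big).
\]

The actual estimator applies the same rule to the first $N_0$ accepted pairs, listed by
increasing label. It is zero if fewer pairs are accepted. By Steps 3 and 4 it equals
$S^\circ$ outside an event of probability at most $C/(n\pi_\ell^2)$. Finally we project it
onto the closed convex set of real functions $F$ with $\|F\|^2\leq L$, which contains $S$.
This does not increase the loss, and bounds it by $4L$ on the exceptional event. Hence
\eqref{eq:blockrisk} holds.
\end{proof}

\paragraph{Proofs of the lemmata}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We use the classical convex duality between integrated quantile functions and integrated
distribution functions; see \cite{OR}. Since $Q_S$ is non-increasing,
\[
\max_{0\leq v\leq1}\big(\Psi_S(v)-v\sqrt x\big)=\IE\big((\sqrt{X_0}-\sqrt x)_+\big)
=\frac12\int_x^\infty S(y)y^{-1/2}dy .
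\]
With $D:=S-\widetilde S$ and $\delta:=\|\Psi_S-\Psi_{\widetilde S}\|_\infty$, it follows
that $|\int_x^\infty D(y)y^{-1/2}dy|\leq2\delta$ for all $x>0$. Define
\[
D_K(x):=K\int_0^{1/K}e^{h/2}D(e^hx)\,dh=\frac K{\sqrt x}\int_x^{e^{1/K}x}D(y)y^{-1/2}dy .
\]
As $|D(y)|\leq\min\{1,L/y\}$, we have $|D_K(x)|\leq\min\{2,4K\delta/\sqrt x,L/x\}$. Using
these three bounds on $(0,1/n)$, $(1/n,n)$ and $(n,\infty)$ respectively gives
\[
\|D_K\|^2\leq4/n+32K^2\delta^2\log n+L^2/n .
\]
By \eqref{eq:mellin}, $\sM[D_K](t)=\sM[D](t)\,K\int_0^{1/K}e^{-ith}dh$. The last factor has
modulus at least $1/2$ for $|t|\leq K$. Also $\int_{|t|>K}|\sM[D](t)|^2dt\leq4LK^{-2s}$.
Hence $\|D\|^2\leq4\|D_K\|^2+LK^{-2s}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
We replace neighbouring observations by their geometric mean, with a group size that grows
with the frequency. Write $u:=1/2+it$. For $N\geq2$,
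\[
\IE(|U^{u/N}-1|^2)\leq\frac{|u|^2}{N^2}\IE\big((\log U)^2\max\{1,U^{1/2}\}\big),\qquad
\IE(U^{1/N})\geq\IE(\min\{1,U\})>0 .
\]
Since $\IE(|U^{u/N}|^2)=\IE(U^{1/N})$, there is $C_1=C_1(g)$ with
\begin{equation}\label{eq:noise}
\frac{|\IE(U^{u/N})|^2}{\IE(U^{1/N})}\geq1-\frac{C_1|u|^2}{N^2}.
\end{equation}
Let $C_0\geq\max\{2,2C_1\}$ be a power of two. Split $[-K,K]$ into the bands
$\mathcal T_1:=[-1,1]$ and $\mathcal T_T:=\{T/2<|t|\leq T\}$ for $T=2,4,\dots,K$. On
$\mathcal T_T$ we have $T^2/4\leq|u|^2\leq2T^2$, and we use $N:=C_0T^2$, which divides $M$.
The ratio in \eqref{eq:noise} is then at least $1-1/N$, so its $N$-th power is at least
$1/4$.

Divide $\{1,\dots,M\}$ into consecutive groups $G$ of size $N$, and set
\[
\widehat\sM(t):=\frac N{uM}\sum_G\prod_{i\in G}\frac{y_i^{u/N}}{\IE(U^{u/N})},\qquad t\in\mathcal T_T .
\]
Let $x_G$ be the geometric mean of $(x_i)_{i\in G}$, and let $S_N$ be the empirical
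survival function of the $x_G$. Then $\int S_N=(N/M)\sum_Gx_G\leq\overline x$. The product
over $G$ has mean $x_G^u$ and second absolute moment at most $4x_G$. Therefore
\[
\IE(\widehat\sM(t))=\sM[S_N](t),\qquad
\Var(\widehat\sM(t))\leq\frac{4N\overline x}{|u|^2M}\leq\frac{16C_0\overline x}M .
\]

It remains to bound the bias $D:=S_N-S_x$. Because the $x_i$ are ordered, at most one group
has members on both sides of any given point. Hence $|D|\leq N/M$. For $T=1$ this gives
$\|D\|^2\leq2C_0\overline x/M$. For $T\geq2$, put $h:=1/T$ and
$D_h:=e^{h/2}D(e^h\,\cdot)-D$, so that $|D_h|\leq3N/M$. Every non-increasing $F\geq0$
satisfies
\[
\int_0^\infty|e^{h/2}F(e^hy)-F(y)|\,dy\leq\big((e^{h/2}-1)e^{-h}+1-e^{-h}\big)\int F\leq2h\int F .
\]
Applying this to $S_N$ and $S_x$ gives $\int|D_h|\leq4h\overline x$, and so
$\|D_h\|^2\leq12C_0T\overline x/M$. By \eqref{eq:mellin},
$\sM[D_h](t)=(e^{-ith}-1)\sM[D](t)$, and $|e^{-ith}-1|\geq2\sin(1/4)$ on $\mathcal T_T$.

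In both cases, the integral over $\mathcal T_T$ of squared bias plus variance is at most
$CT\overline x/M$. Summing over $T=1,2,4,\dots,K$ proves the lemma.
\end{proof}

\end{document}
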